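# The Best Joint Inclusion Probabilities for Probability-Proportional-to-Size Sampling in Cluster-Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the clusters of an experiment are sampled with probability proportional to size, standard errors depend on the probability $\pi_{cc'}$ that two clusters are sampled together. Xiong and Higgins (2020) recommend designs in which $\pi_{cc'}$ is at least the product $\pi_c\pi_{c'}$ of the inclusion probabilities. Among designs of fixed size, only a census has this property. We ask how nearly it can be met. We give an exact formula for the largest attainable value of $\min\pi_{cc'}/(\pi_c\pi_{c'})$, valid at every sample size when no inclusion probability exceeds about $1/4$. We also find the exact optimum among designs with nonnegative variance estimates, a criterion due to Hanurav (1967). This second formula holds at every sample size for probabilities up to about $1/5$, and at all large sample sizes for probabilities bounded away from one. Both results follow from new sufficient conditions for a prescribed array of joint inclusion probabilities to be exactly that of a design.

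***Keywords—*** cluster-randomized experiment, probability-proportional-to-size sampling, joint inclusion probabilities, Sen–Yates–Grundy estimator, dependent rounding

## 1 Introduction

A cluster-randomized experiment often begins by sampling $s$ clusters from a larger population. Xiong and Higgins (2020) show that if they are drawn with *probability proportional to size, without replacement* (PPSWOR), then the Horvitz–Thompson estimator of the population average treatment effect is unbiased and location-invariant. Many designs have the required inclusion probabilities $\pi_c$. They differ in their joint inclusion probabilities $\pi_{cc'}$, which determine the variance and appear in the denominators of its estimator.

In their Section 3.1, Xiong and Higgins suggest choosing a design with $\pi_{cc'}\ge\pi_c\pi_{c'}$ for all pairs. However, every design of size $s$ satisfies

$$\sum_{c'\ne c}\pi_{cc'}=(s-1)\pi_c. \tag{1}$$

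The suggested inequality would give $s-1\ge s-\pi_c$, so every cluster would be sampled with certainty. This leaves a natural question. *For given cluster sizes, what is the largest $\beta$ such that some PPSWOR design has $\pi_{cc'}\ge\beta\pi_c\pi_{c'}$ for all pairs?*

For $s=2$, a design is the same thing as a nonnegative symmetric array satisfying (1), and the question is a small linear program. For $s\ge3$, such an array need not come from any design. Our main contribution is to remove this obstacle for two broad classes of arrays. The first is defined by a one-sided bound on the ratios $\pi_{cc'}/(\pi_c\pi_{c'})$, with a threshold that is sharp as the clusters become small. The second, for large $s$, is defined by bounded ratios and positivity of the implied variances. These classes contain optimal arrays, so we obtain the optima exactly.

Section 2 gives notation and reviews earlier methods. Section 3 states the two existence theorems and answers the question above. Section 4 adds the requirement that variance estimates be nonnegative and gives consequences for experiments. Section 5 works an example, and Section 6 states what remains open. Proofs are in the appendices.

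## 2 Notation, assumptions, and preliminaries

### 2.1 Sampling clusters

There are $\ell$ clusters with sizes $n_1\le\dots\le n_\ell$ and total size $n$. A *design* is a probability distribution on sets of $s\ge2$ clusters. It is PPSWOR if it includes cluster $c$ with probability $\pi_c=sn_c/n$. We assume $\pi_\ell<1$ and write

$$v_c=\pi_c(1-\pi_c),\qquad d=\sum_c v_c .$$

The sizes need not be integers.

A *candidate* is a nonnegative symmetric array $\Pi=(\pi_{cc'})_{c\ne c'}$ satisfying (1). It is *realizable* if its entries are the joint inclusion probabilities of a design. By (1), that design is PPSWOR. For $y\in\mathbb R^\ell$, let

$$V_\Pi(y)=\frac12\sum_{c\ne c'}(\pi_c\pi_{c'}-\pi_{cc'})(y_c-y_{c'})^2,\qquad V_{\rm WR}(y)=\frac1{2s}\sum_{c\ne c'}\pi_c\pi_{c'}(y_c-y_{c'})^2 .$$

Sums over $c\neq c'$ are over ordered pairs. If $\Pi$ is realizable, $V_\Pi(y)$ is the variance of the sample total of $y$. The quantity $V_{\rm WR}(y)=\min_t\sum_c\pi_c(y_c-t)^2$ is the corresponding variance with replacement.

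### 2.2 Quantities of interest

Define

$$\beta^*=\max_{\text{PPSWOR designs}}\ \min_{c\ne c'}\frac{\pi_{cc'}}{\pi_c\pi_{c'}} .$$

Let $\beta^{\rm SYG}$ be the same maximum over designs that also satisfy $\pi_{cc'}\le\pi_c\pi_{c'}$ for all pairs. The Sen–Yates–Grundy (SYG) variance estimator gives a sampled pair the weight $\pi_c\pi_{c'}/\pi_{cc'}-1$. Thus $1/\beta^*-1$ is the smallest possible value of the largest weight, and $1/\beta^{\rm SYG}-1$ is its smallest value when no weight may be negative.

### 2.3 Methods for controlling joint inclusion probabilities

Hanurav (1967) asked for designs whose ratios are at most one and well away from zero, and he gave a scheme for $s=2$. Vijayan (1968) extended the construction to general $s$. The design of Sampford (1967) has all ratios in $(0,1]$. For rejective sampling, Hájek (1964) showed that

$$1-\frac{\pi_{cc'}}{\pi_c\pi_{c'}}\sim\frac{(1-\pi_c)(1-\pi_{c'})}{d}\qquad(d\to\infty). \tag{2}$$

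These results describe particular designs. Nigam, Kumar and Gupta (1984) seek ratios in a prescribed band through block designs. Rao and Nigam (1992) do so by linear programming over all $\binom\ell s$ samples, one population at a time.

The problem of realizing a prescribed array is studied by Sinha (1973), Herzel (1986), Gabler and Schweigkoffer (1990) and Bondesson (2012). In graph language it asks for a fractional decomposition of a weighted graph into $s$-cliques; Montgomery (2019) treats nearly complete graphs. To our knowledge, neither the sufficient conditions below nor formulas for $\beta^*$ and $\beta^{\rm SYG}$ at general $s$ have appeared before.

## 3 Joint inclusion probabilities under PPS sampling

### 3.1 Realizing an array at any sample size

Our first construction samples clusters in pairs. In a graph with positive edge weights, the *load* of a vertex is the total weight of its edges.

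**Lemma 1.** *Suppose that each component of a graph is a tree or has exactly one cycle, of odd length. Suppose also that the edge weights sum to an integer $M$ and that every load $x_c$ is at most $1/2$. Then there is a random matching with exactly $M$ edges whose set $D$ of covered vertices satisfies*

$$P(c\in D)=x_c\ \text{ for all }c,\qquad P(c,c'\in D)\le x_cx_{c'}\ \text{ for all nonadjacent }c\ne c'.$$

Define

$$\beta_0(s,M)=\frac{s(s-1)-2\lfloor s/2\rfloor}{s^2}\cdot\frac{M}{M-1}\ \le\ \frac{(s-1)^2}{s^2}\cdot\frac M{M-1}. \tag{3}$$

**Theorem 2.** *Suppose that $n_\ell\le n/(4M)$ for an integer $M\ge s$. Then every candidate with*

$$\pi_{cc'}\ge\beta_0(s,M)\,\pi_c\pi_{c'}\quad\text{for all }c\ne c'$$

*is realizable. For rational inputs, a design realizing it can be computed in polynomial time.*

No upper bound on the entries is required. For even $s$, the threshold tends to $1-2/s$ as $M\to\infty$.

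The limiting threshold is sharp for every $s$. To see this, pair off $4M$ equal clusters. Give all non-partners a ratio $\beta<\beta_0(s,2M)$, and give partners the larger ratio that (1) then requires. Every sample contains at least $s(s-1)-2\lfloor s/2\rfloor$ ordered pairs of non-partners. The array gives their expected number as $\beta s^2(2M-1)/(2M)$, which is smaller. Hence it is not realizable.

### 3.2 Realizing an array when clusters are large

A second construction permits inclusion probabilities up to any $\rho<1$. It applies to candidates with

$$\left|\frac{\pi_{cc'}}{\pi_c\pi_{c'}}-1\right|\le\frac Ks\quad\text{for all }c\ne c'. \tag{4}$$

By (1), deviations of order $1/s$ cannot be avoided.

**Lemma 3.** *Fix $\rho<1$, $K<\infty$ and $\alpha>0$. Suppose that $s\ge s_1(\rho,K,\alpha)$, that $\max_c\pi_c\le\rho$, and that a candidate satisfies (4) and $V_\Pi\ge0$. Then some design of size $s$, not necessarily PPSWOR, has joint inclusion probabilities within $\alpha\pi_c\pi_{c'}/s$ of $\pi_{cc'}$ for all $c\neq c'$.*

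The condition $V_\Pi\ge0$ is necessary for realizability. With any fixed margin it is also sufficient.

**Theorem 4.** *Fix $\rho<1$, $K<\infty$ and $\theta>0$. Suppose that $s\ge s_0(\rho,K,\theta)$ and $\pi_\ell\le\rho$. Then every candidate satisfying (4) and $V_\Pi\ge\theta V_{\rm WR}$ is realizable.*

The bound $s_0$ does not depend on the number of clusters or on how small they are.

### 3.3 The largest attainable ratio

**Theorem 5.** *Suppose that either*

*(a) $n_\ell\le n/(4s+4)$, or*

*(b) $\pi_\ell\le\rho<1$, $\sum_c\pi_c(\pi_c-\pi_1)\ge\epsilon s$ with $\epsilon>0$, and $s\ge s_0(\rho,\epsilon)$.*

*Then*

$$\beta^*=\frac{s-1}{s}\,\min\left\{\frac{n}{n-n_1},\ \frac{n(n-2n_\ell)}{(n-n_\ell)^2-\sum_{c<\ell}n_c^2}\right\}. \tag{5}$$

*The right side is an upper bound for every population.*

The level $(s-1)/s$ has a classical role. If all ratios reach it, then $V_\Pi\le V_{\rm WR}$ term by term (Raj, 1968).

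**Corollary 6.** *Suppose that $\pi_\ell\le1/4$. Then a PPSWOR design with $\pi_{cc'}\ge\frac{s-1}s\pi_c\pi_{c'}$ for all pairs exists if and only if*

$$n_\ell^2\le\sum_{c<\ell}n_c^2 .$$

Some size restriction is needed in both statements. Let $s\ge3$, give two clusters probability $\rho$, and divide the rest of the population into many equal clusters. Let $N$ count the large clusters sampled. Since $N^2\le2N$, the expected number of ordered pairs of small clusters is

$$\mathbb E(s-N)(s-N-1)\le s(s-1)-2\rho(2s-3).$$

As the small clusters shrink, the level $(s-1)/s$ requires this to be at least $\frac{s-1}s(s-2\rho)^2$. That forces $\rho\le s/(2s-2)$. Hence the constant $1/4$ cannot be raised above $1/2$.

## 4 Allowing for nonnegative variance estimates

### 4.1 The optimum under Hanurav's criterion

**Theorem 7.** *Suppose that either*

*(a) $n_\ell\le n/(5s+1)$, or*

*(b) $\pi_\ell\le\rho<1$ and $s\ge s_0(\rho)$.*

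*Write $P_b=\pi_1+\dots+\pi_b$. Then*

$$1-\beta^{\rm SYG}=\max_{\substack{1\le a\le b\le\ell\\ b\ge2}}\ \frac{\sum_{c\le a}v_c-\sum_{c>b}v_c}{\sum_{c\le a}\pi_c(P_b-\pi_c)}\ \le\ \frac1s\left(1+\frac{\pi_\ell^2}{4(1-\pi_\ell)}\right). \tag{6}$$

*For every population, the maximum in (6) is a lower bound on $1-\beta^{\rm SYG}$.*

### 4.2 Variance estimation in the experiment

Assign $m_t\ge2$ of the sampled clusters to treatment $t\in\{0,1\}$ completely at random, with $m_0+m_1=s$. Draw independent simple random samples of units within clusters.

Let $\hat\mu_{ct}$ be the sample mean in cluster $c$, and let $\hat\mu_t$ be the average of these means over arm $t$. The estimator of Xiong and Higgins is $\hat\delta=\hat\mu_1-\hat\mu_0$. It is unbiased for $\delta=\sum_cn_c\tau_c/n$, where $\tau_c$ is the average effect in cluster $c$.

The with-replacement variance estimator for arm $t$, and the between-cluster SYG term used by Xiong and Higgins, are

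$$\hat V_t=\sum_{c}\frac{(\hat\mu_{ct}-\hat\mu_t)^2}{m_t(m_t-1)},\qquad \hat V_t^{\rm SYG}=\frac12\sum_{c\ne c'}\left[\frac{(s-1)\pi_c\pi_{c'}}{s\,m_t(m_t-1)\pi_{cc'}}-\frac1{m_t^2}\right](\hat\mu_{ct}-\hat\mu_{c't})^2 ,$$

where the sums run over arm $t$. Standard identities show what the ratio bounds give.

**Proposition 8.** *(i) Suppose that all ratios lie in $[\beta,1]$, with $\beta>0$. Then, in every sample,*

$$\Big(1-\frac{m_t}s\Big)\hat V_t\le\hat V_t^{\rm SYG}\le\Big(1-\frac{m_t}s+\frac{m_t(s-1)}s\cdot\frac{1-\beta}\beta\Big)\hat V_t .$$

*(ii) Suppose that all ratios are at least $(s-1)/s$. Then*

$$0\le\mathbb E(\hat V_1+\hat V_0)-\operatorname{Var}(\hat\delta)\le2\sum_c\frac{n_c^2}{n^2}(\tau_c-\delta)^2 .$$

Theorem 7 gives the best $\beta$ available in (i), and Corollary 6 says when the hypothesis of (ii) can be met. The lower bound in (ii) holds more generally for any design with $V_\Pi\le V_{\rm WR}$, such as Sampford's (Gabler, 1981).

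## 5 Example

The villages in the data example of Xiong and Higgins have sizes from 60 to 9000. Consider an artificial population with $s$ villages of size 9000 and $50s/3$ villages of size 60. The inclusion probabilities are $0.9$ and $0.006$.

Give the ratio $1-0.994/(s-0.006)$ to every pair that contains a small village. Give the ratio $1-0.006/\{9(s-0.006)\}$ to pairs of large villages. This array satisfies (1), has all ratios below one, and attains the first bound in (5). The lower bound in Theorem 7 holds for all candidates with ratios at most one (Appendix C.2), so the maximum in (6) occurs at $(a,b)=(1,\ell)$. For all large $s$, therefore,

$$\beta^*=\beta^{\rm SYG}=1-\frac{0.994}{s-0.006}.$$

Here $d=0.1894s$. The table compares the optimum with rejective sampling, using (2). The entries are limits as $s\to\infty$ with equal arms.

| Design | $s\,(1-\text{smallest ratio})$ | Upper factor in Proposition 8(i) |
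|---|---|---|
| Rejective | 5.22 | 3.11 |
| Optimal | 0.994 | 0.997 |

## 6 Conclusion

A PPSWOR design cannot make every pair of clusters as likely as it would be under independent selection. Formulas (5) and (6) say exactly how close it can come. Theorems 2 and 4 also apply to other criteria, since within their ranges one may choose the joint inclusion probabilities first and know that a design exists.

The results do not cover every population. We do not know whether (5) always holds for $\pi_\ell\le1/2$. We have not computed the bounds $s_0$, so we make no claim of attainment for moderate samples with large inclusion probabilities, such as the samples of 20 or 40 villages simulated by Xiong and Higgins. Finally, our designs control only inclusion probabilities of the first two orders, and these do not determine asymptotic normality (Chen, 2026).

## Appendix A. Realizability at any sample size

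In the appendices, $i,j,k$ index clusters.

### A.1 Proof of Lemma 1

We use random rounding in the manner of Deville and Tillé (1998) and Gandhi et al. (2006). The load bound in Step 3 follows the scheduling argument of Lenstra, Shmoys and Tardos (1990).

A *move* replaces the edge weights $z$ by $z+th$, where $\sum_eh_e=0$. The random number $t$ has mean zero and equals one of the two ends of an interval around zero. Edges that reach weight zero are deleted. The word "nonadjacent" always refers to the original graph.

Put $\bar h_i=\sum_{e\ni i}h_e$. A move preserves the total weight and the expected loads. Given the past, it changes the expectation of $x_ix_j$ by $\mathbb E(t^2)\bar h_i\bar h_j$. Every move below satisfies

$$\bar h_i\bar h_j\le0\quad\text{for nonadjacent }i\ne j. \tag{7}$$

It therefore suffices to reach a matching with unit weights in a bounded number of moves.

Given a walk of even length from $i$ to $j\ne i$, add $+1$ and $-1$ alternately along it. The resulting $h$ has $\bar h_i=1$, $\bar h_j=-1$ and $\bar h=0$ elsewhere, so (7) holds. We call this a move *along the walk*.

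*Step 1.* Suppose that a component containing a cycle has two vertices with load below $1/2$. The cycle is odd, so an even walk joins them. Move along it until an edge vanishes or one of the two loads reaches $1/2$. Repeat while possible. Loads equal to $1/2$ are not changed again in this step, so the step ends.

Now each component containing a cycle has at most one vertex with load below $1/2$. A leaf of such a component has load below $1/2$, because its neighbor has a second edge. Hence the component is a cycle with at most one path attached.

*Step 2.* In each such component, let $k$ be the vertex where the path is attached, or any vertex if there is no path. Let $i,j$ be its neighbors on the cycle. Move along the walk $i,k,j$ until one of its two edges vanishes. The component becomes a path in which at most one load exceeds $1/2$.

The graph is now a forest. Two-color it into *hubs* and *spokes*, so that every vertex with load above $1/2$ is a hub.

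*Step 3.* Call an edge *loose* if its spoke has at least two edges. The loose edges form a forest whose leaves are hubs. While a loose edge exists, choose a path between two leaves of this forest. It has even length. Move along it until an edge vanishes.

Spoke loads do not change, so every edge keeps weight at most $1/2$. A hub that began this step with load above $1/2$ has at most two edges, so its load stays at most one.

Consider any other hub. Its load changes only when it has exactly one loose edge. Edges that are not loose never change or become loose. So from the first change in its load onward, only that one edge of the hub changes, and its load stays at most $1/2+1/2$. At the end, every component is a star of total weight at most one.

*Step 4.* Within each star, move along walks of length two until one edge remains. The result is a matching with weights at most one.

*Step 5.* While two edges $e,e'$ have weights in $(0,1)$, move with $h=\mathbf 1_e-\mathbf 1_{e'}$ until one weight is $0$ or $1$. For $i\neq j$, the product $\bar h_i\bar h_j$ is positive only at the two ends of $e$ or of $e'$, so (7) holds. The total weight is the integer $M$, so a single fractional edge cannot remain. We end with $M$ disjoint edges of weight one. ∎

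### A.2 Proof of Theorem 2: existence

The candidates form a polytope, and the realizable ones form a compact convex subset. Let $\Pi$ be the given candidate. Let $W$ be any symmetric array, and write $\langle W,\Pi\rangle=\sum_{i\ne j}W_{ij}\pi_{ij}$. By the separation theorem, it suffices to find a realizable candidate $\Phi$ with $\langle W,\Phi\rangle\ge\langle W,\Pi\rangle$.

Let $R$ be a vertex of the polytope that maximizes $\langle W,\cdot\rangle$. Join $i$ and $j$ when $R_{ij}>0$. Since $R$ is a vertex, the incidence vectors of these edges are linearly independent. Thus no component has an even cycle or more edges than vertices.

Give edge $ij$ the weight $2MR_{ij}/\{s(s-1)\}$. The weights sum to $M$, and the loads are $x_i=2M\pi_i/s\le1/2$. Draw a matching by Lemma 1. Choose $\lfloor s/2\rfloor$ of its edges uniformly and sample both ends of each. If $s$ is odd, add one more covered cluster, chosen uniformly.

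By symmetry, a covered cluster is sampled with probability $s/(2M)$, so the design is PPSWOR. Two covered clusters on different edges of the matching are both sampled with probability

$$\frac{s(s-1)-2\lfloor s/2\rfloor}{4M(M-1)}=\beta_0\Big(\frac s{2M}\Big)^2,\qquad\beta_0=\beta_0(s,M). \tag{8}$$

Let $\Phi$ be the array of this design. Whenever $R_{ij}=0$, Lemma 1 gives

$$\Phi_{ij}\le\beta_0\pi_i\pi_j\le\pi_{ij}.$$

Hence $R+t(\Pi-\Phi)$ is nonnegative for small $t>0$, and it satisfies (1). It is therefore a candidate. The maximality of $R$ gives $\langle W,\Pi-\Phi\rangle\le0$. ∎

### A.3 Proof of Theorem 2: computation

We follow the method of Carr and Vempala (2002). For a sample $A$, let $W(A)$ be the sum of $W_{ij}$ over ordered pairs in $A$. Given a rational $W$, we first find a sample with $W(A)\ge\langle W,\Pi\rangle$.

Linear programming gives $R$ and a dual solution

$$W_{ij}=u_i+u_j-Z_{ij},\qquad Z\ge0,\qquad Z_{ij}=0\text{ when }R_{ij}>0.$$

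For current loads $x$, put $p=sx/(2M)$ and

$$\Psi=2(s-1)\sum_iu_ip_i-\beta_0\sum_{i\ne j}Z_{ij}p_ip_j .$$

Initially $p=\pi$, so $\Psi\ge\langle W,\Pi\rangle$. By (7), $\Psi$ is convex along every move, so we can always take an endpoint that does not decrease it. There are $O(\ell)$ moves. With shortest even walks we have $|h_e|\le2$, so the numbers keep polynomial length.

By (8), the final value of $\Psi$ is the expectation of $W(A)$ under the subsampling in A.2. The method of conditional expectations now gives the required sample.

We thus have a polynomial-time separation oracle for the empty polyhedron

$$\{W:\ W(A)\le\langle W,\Pi\rangle-1\text{ for all samples }A\}.$$

Given such an oracle, the ellipsoid method returns in polynomial time a list of these inequalities that is already inconsistent (Grötschel, Lovász and Schrijver, 1988, Chapter 6). By Farkas' lemma, some distribution on the listed samples realizes $\Pi$. One more linear program finds it. ∎

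## Appendix B. Realizability at large sample sizes

### B.1 A bound for Sampford's design

We use the following fact, which is a crude analogue of (2). *For any probabilities $\pi_i\in(0,1)$ with integer sum $s$ and $d\ge1$, Sampford's design has these inclusion probabilities and satisfies*

$$0\le\pi_i\pi_j-\pi_{ij}\le6\pi_i\pi_j/d. \tag{9}$$

For completeness, here is a proof. The design weights an $s$-set $A$ by its probability under independent selection times $\sum_{k\in A}(1-\pi_k)$. Under independent selection, let $N_J$ count the selected clusters outside a set $J$. Conditioning on all indicators but one gives

$$\mathbb E\big[(\mathbb EN_J-N_J)\mathbf 1\{N_J\le m\}\big]=\sum_{k\notin J}v_kP(N_{J\cup k}=m).$$

Using this with $m=s-|J|-1$, the total weight of the sets containing $J$ is $Z_J\prod_{i\in J}\pi_i$, where

$$Z_J=\mathbb E\big[(\mathbb EN_J-N_J)\mathbf 1\{N_J\le s-|J|\}\big].$$

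Now condition on $N_J$ in $Z_\emptyset=\mathbb E(s-N_\emptyset)_+$. This gives

$$Z_\emptyset=Z_{\{i\}}=Z_{\{i,j\}}+(1-\pi_i)(1-\pi_j)P(N_{\{i,j\}}=s-1).$$

The fourth central moment of $N_\emptyset$ is at most $3d^2+d$. Hölder's inequality therefore gives $Z_\emptyset=\frac12\mathbb E|N_\emptyset-s|\ge\sqrt d/4$. By Fourier inversion, a sum of independent indicators with variance $\sigma^2$ has point probabilities at most $1/\sigma$. Since $\operatorname{Var}N_{\{i,j\}}\ge d/2$, inequality (9) follows.

### B.2 Proof of Lemma 3

We sample most clusters independently and let a small reserve correct the result through linear updates. Such updates are used by Bondesson and Thorburn (2008). Here their coefficients come from an operator square root.

Fix $\epsilon\in(0,1)$. Constants in $O(\cdot)$ depend only on $\rho$, $K$ and $\epsilon$. Note that $(1-\rho)\pi_i\le v_i\le\pi_i$.

*The coefficients.* Put $\kappa_{ij}=(\pi_i\pi_j-\pi_{ij})/(v_iv_j)$ for $i\ne j$, and $\kappa_{ii}=0$. By (4), $\kappa_{ij}=O(1/s)$.

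The operator $(Tf)_i=\sum_j\kappa_{ij}v_jf_j$ is self-adjoint for the inner product $\langle f,g\rangle_v=\sum_iv_if_ig_i$. By (1), $T\mathbf 1=\mathbf 1$ and $\langle f,(I-T)f\rangle_v=V_\Pi(f)\ge0$. We may therefore define

$$A=I-(I-T)^{1/2}=\tfrac12T+T\,h(T)\,T,\qquad h(x)=\frac1{2(1+\sqrt{1-x})^2}\in(0,\tfrac12].$$

Write $(Af)_i=\sum_ja_{ij}v_jf_j$. Then

$$a_{ij}=a_{ji}=\tfrac12\kappa_{ij}+\langle\kappa_{i\cdot},h(T)\kappa_{j\cdot}\rangle_v=O(1/s),$$

because $\|\kappa_{i\cdot}\|_v^2=O(1/s)$. The identities $A\mathbf 1=\mathbf 1$ and $2A-A^2=T$ read

$$\sum_ja_{ij}v_j=1,\qquad2a_{ij}-\sum_ka_{ki}a_{kj}v_k=\kappa_{ij}. \tag{10}$$

*The reserve.* Put each cluster in a set $H$ independently with probability $\epsilon$, and let $v(H)=\sum_{j\in H}v_j$. Declare failure if $v(H)<\epsilon d/2$. A fourth-moment bound shows that this has probability $O(s^{-2})$. Otherwise define

$$\omega_i=\frac{1-\epsilon^{-1}\sum_{j\in H}a_{ij}v_j}{v(H)},\qquad b_{ij}=\frac{a_{ij}}\epsilon+\omega_i .$$

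Then $\omega_i$ and $b_{ij}$ are $O(1/s)$, and $\sum_{j\in H}b_{ij}v_j=1$. The numerator of $\omega_i$ has mean zero and variance $O(1/s)$. Taking $\omega_i=0$ on failure, we get

$$\mathbb E|\omega_i|=O(s^{-3/2}). \tag{11}$$

*Sampling outside the reserve.* Condition on an $H$ that has not failed. For $i\notin H$, draw independent sampling indicators $S_i$ with means $\pi_i$. For $j\in H$, let

$$\eta_j=\sum_{i\notin H}b_{ij}(S_i-\pi_i),\qquad\eta_j^\circ=\eta_j\mathbf 1\{|\eta_j|>\tfrac14\},\qquad\zeta=\frac{\sum_{j\in H}v_j\eta^\circ_j}{v(H)} .$$

Declare failure on the event $F=\{|\zeta|>1/4\}$.

*Sampling the reserve.* Off $F$, put

$$\tilde\pi_j=\pi_j-v_j(\eta_j-\eta_j^\circ+\zeta),\qquad j\in H.$$

These numbers sum to the integer $s-\sum_{i\notin H}S_i$. The term in parentheses is at most $1/2$ in absolute value, so

$$\pi_j/2\le\tilde\pi_j\le3\pi_j/2,\qquad1-\tilde\pi_j\ge(1-\pi_j)/2,\qquad\sum_{j\in H}\tilde\pi_j(1-\tilde\pi_j)\ge\epsilon d/8 .$$

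Complete the sample with Sampford's design on $H$ with probabilities $\tilde\pi_j$. The full sample has size $s$. For large $s$, (9) shows that two reserve clusters are both drawn with probability within $108\pi_i\pi_j/(\epsilon d)$ of $\tilde\pi_i\tilde\pi_j$.

*The effect of truncation.* Rosenthal's inequality gives $\mathbb E\eta_j^8=O(s^{-4})$. Hence $\mathbb E(\eta_j^\circ)^2$, $\mathbb E\zeta^2$ and $P(F)$ are all $O(s^{-4})$. These bounds also hold given $S_i=1$ for one or two clusters outside $H$.

Let $Y_j=1-(1-\pi_j)\eta_j$. Let $\tilde Y_j$ equal $\tilde\pi_j/\pi_j$ off $F$ and zero on $F$. Then

$$|Y_j-\tilde Y_j|\le|\eta_j^\circ|+|\zeta|+2\cdot\mathbf 1_F ,$$

so $\|Y_j-\tilde Y_j\|_2=O(s^{-2})$, with or without that conditioning. Both variables have bounded second moments.

Given $H$, the probability that there is no failure and that $i$ and $j$ are both sampled is therefore as follows, up to $O(\pi_i\pi_j/s^2)$:

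$$\begin{cases}\pi_i\pi_j,&i,j\notin H,\\ \pi_i\pi_j-v_iv_jb_{ij},&i\notin H,\ j\in H,\\ \pi_i\pi_j+v_iv_j\sum_{k\notin H}b_{ki}b_{kj}v_k-r_{ij},&i,j\in H.\end{cases}$$

Here $0\le r_{ij}\le108\pi_i\pi_j/(\epsilon d)$.

*Averaging over the reserve.* By (11), replacing $b$ with $a/\epsilon$ changes the average by $O(\pi_i\pi_js^{-3/2})$. The terms $k=i,j$ in (10) are $O(s^{-2})$. Apart from $r_{ij}$ and these errors, the average is

$$\pi_i\pi_j-(1-\epsilon)v_iv_j\Big(2a_{ij}-\sum_ka_{ki}a_{kj}v_k\Big)=\pi_{ij}+\epsilon(\pi_i\pi_j-\pi_{ij}).$$

The term $r_{ij}$ arises with probability at most $\epsilon^2$.

Our design is the law of the sample given no failure. This conditioning multiplies probabilities by $1+O(s^{-2})$. Its joint inclusion probabilities thus differ from $\pi_{ij}$ by at most

$$\Big(\epsilon K+\frac{108\epsilon}{1-\rho}+O(s^{-1/2})\Big)\frac{\pi_i\pi_j}s .$$

Choose $\epsilon$ small, and then $s$ large. ∎

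### B.3 Proof of Theorem 4

We pass from approximate to exact realization by cancellation for convex sets (Rådström, 1952). Let $\mathcal C$ be the compact convex set of joint inclusion arrays of all designs of size $s$. It lies in the affine space $\mathcal H$ of symmetric arrays with total $s(s-1)$. Use the norm

$$\|X\|=s\max_{i\ne j}\frac{|X_{ij}|}{\pi_i\pi_j},$$

and let $r=\min\{1,\theta/6\}$.

Take $X\in\mathcal H$ with $\|X-\Pi\|\le r$, and set $\pi_i'=\sum_{j\ne i}X_{ij}/(s-1)$. Then $\sum_i\pi'_i=s$ and $|\pi_i'-\pi_i|\le2r\pi_i/s$. For $s\ge4$ it follows that

$$\big|(\pi_i'\pi_j'-X_{ij})-(\pi_i\pi_j-\pi_{ij})\big|\le6r\pi_i\pi_j/s .$$

Thus, for large $s$, $X$ is a candidate for the probabilities $\pi'$, and $V_X\ge V_\Pi-6rV_{\rm WR}\ge0$. It also has $\max_i\pi_i'\le(1+\rho)/2$ and satisfies (4) with constant $2(K+6)$. Lemma 3 with $\alpha=r/4$ gives some $X'\in\mathcal C$ with $\|X'-X\|\le r/2$.

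Let $\phi$ be any linear functional. Let $Z$ maximize $\phi$ among symmetric arrays with total zero and norm at most $r$. Applying the last paragraph to $X=\Pi+Z$ gives

$$\phi(X')\ge\phi(\Pi)+\phi(Z)-\tfrac12\phi(Z)\ge\phi(\Pi).$$

No functional separates $\Pi$ from $\mathcal C$, so $\Pi\in\mathcal C$. ∎

## Appendix C. The optimal ratios

### C.1 Proofs of Theorem 5 and Corollary 6

*Upper bound.* Suppose that all ratios of a candidate are at least $\beta$. Equation (1) for cluster 1 gives $s-1\ge\beta(s-\pi_1)$. Summing over the pairs that avoid cluster $\ell$ gives

$$(s-1)(s-2\pi_\ell)\ge\beta\Big[(s-\pi_\ell)^2-\sum_{i<\ell}\pi_i^2\Big].$$

These are the two bounds in (5).

*An optimal candidate.* Let $\beta\ge0$ satisfy both bounds, and put $e_i=\pi_i\{s-1-\beta(s-\pi_i)\}$. The first bound gives $0\le e_1\le\dots\le e_\ell$. The second is equivalent to $e_\ell\le\sum_{i<\ell}e_i$.

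Lay arcs of lengths $e_i$ around a circle of circumference $\sum_ie_i$. Let $r_{ij}$ be the length of the part of arc $i$ that is antipodal to arc $j$; if all $e_i$ vanish, take $r=0$. No arc exceeds half the circle, so $r$ is symmetric with zero diagonal and row sums $e_i$. Therefore

$$\pi_{ij}=\beta\pi_i\pi_j+r_{ij} \tag{12}$$

is a candidate whose ratios are all at least $\beta$.

*Case (a).* Take $M=s+1$. By (3), $\beta_0\le\frac{s-1}s(1-s^{-2})$. The minimum in (5) is at least

$$1-\frac{n_\ell^2}{(n-n_\ell)^2}\ge1-\frac1{(4s+3)^2}.$$

So Theorem 2 realizes (12) at the value (5).

*The corollary.* The right side of (5) is at least $(s-1)/s$ exactly when $n_\ell^2\le\sum_{i<\ell}n_i^2$. Since $\beta_0(s,s)\le(s-1)/s$, Theorem 2 with $M=s$ then realizes (12).

*Case (b).* Take $\beta=(s-1)/(s-\pi_1)$, so that $e_i=\beta\pi_i(\pi_i-\pi_1)$. Then $E=\sum_ie_i\ge\epsilon s/2$, and $t_i=e_i/E=O(\pi_i/s)$. In (12), use instead the two-draw formula of Brewer (1963):

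$$r_{ij}=E\,t_it_j\,\frac{(1-2t_i)^{-1}+(1-2t_j)^{-1}}{1+\sum_kt_k/(1-2t_k)}=\frac{e_ie_j}E+O\Big(\frac{\pi_i\pi_j}{s^2}\Big).$$

Direct summation gives $\sum_{j\ne i}r_{ij}=e_i$, and (4) holds with $K$ depending only on $\epsilon$.

Both $V_\Pi$ and $V_{\rm WR}$ are unchanged by adding a constant to $y$, so assume $\sum_i\pi_iy_i=0$. Then

$$V_\Pi(y)=\sum_iv_iy_i^2+(1-\beta)\sum_i\pi_i^2y_i^2+\sum_{i\ne j}r_{ij}y_iy_j\ge\big(1-\rho-O(1/s)\big)V_{\rm WR}(y).$$

The inequality uses $(\sum_ie_iy_i)^2\ge0$, $e_i^2/E=O(\pi_i/s)$ and $(\sum_i\pi_i|y_i|)^2\le s\sum_i\pi_iy_i^2$. Theorem 4 realizes the array. It attains the first upper bound, which must therefore be the smaller one. ∎

### C.2 Proof of Theorem 7

Write $\pi_{ij}=\pi_i\pi_j(1-g_{ij})$. We seek a symmetric array $g$ with

$$0\le g_{ij}\le\gamma,\qquad\sum_{j\ne i}\pi_i\pi_jg_{ij}=v_i. \tag{13}$$

Let $\gamma^*$ be the maximum in (6). We show that $\gamma^*$ is the least feasible $\gamma$, by a weighted version of the degree criterion of Erdős and Gallai (1960). We then realize a solution.

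*Feasibility.* For $\sigma\in\{-1,0,1\}^\ell$, let

$$\Delta_\gamma(\sigma)=\sum_i\sigma_iv_i-\gamma\sum_{i<j}\pi_i\pi_j(\sigma_i+\sigma_j)_+ .$$

If (13) holds, then $\sum_i\sigma_iv_i=\sum_{i<j}\pi_i\pi_jg_{ij}(\sigma_i+\sigma_j)$, so $\Delta_\gamma(\sigma)\le0$.

Conversely, suppose that $\Delta_\gamma\le0$ everywhere. The max-flow min-cut theorem (Gale, 1957) gives a nonnegative matrix with entries at most $C_{ij}$ and with row and column sums $v$, provided that

$$\sum_{i\in I}v_i+\sum_{j\in J}v_j-d\le\sum_{i\in I,\,j\in J}C_{ij}\quad\text{for all sets }I,J.$$

Take $C_{ij}=\gamma\pi_i\pi_j$ for $i\neq j$, and $C_{ii}=0$. With $\sigma=\mathbf 1_I+\mathbf 1_J-\mathbf 1$, the condition follows from $\Delta_\gamma(\sigma)\le0$, because

$$\mathbf 1_I(i)\mathbf 1_J(j)+\mathbf 1_I(j)\mathbf 1_J(i)\ge(\sigma_i+\sigma_j)_+ .$$

Averaging the matrix with its transpose solves (13).

Let $\sigma^{a,b}$ equal $1$ for $i\le a$, $0$ for $a<i\le b$, and $-1$ for $i>b$. Then

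$$\Delta_\gamma(\sigma^{a,b})=\sum_{i\le a}v_i-\sum_{i>b}v_i-\gamma\sum_{i\le a}\pi_i(P_b-\pi_i).$$

So (13) requires $\gamma\ge\gamma^*$ for every population.

*The size of $\gamma^*$.* Let $\pi_\ell\le\rho$ and

$$K_0=\frac{(2-\rho)^2}{4(1-\rho)}=1+\frac{\rho^2}{4(1-\rho)} .$$

Under either hypothesis we may assume $\gamma_1=K_0/s<1$, taking $\rho=1/5$ in case (a). For any $\sigma$, let $p$ and $q$ be the sums of $\pi_i$ over $\{\sigma=1\}$ and $\{\sigma=-1\}$. Then

$$\Delta_{\gamma_1}(\sigma)\le p-(1-\rho)q-\gamma_1p(s-q).$$

The right side is linear in $p\in[0,s-q]$ and is nonpositive at $p=0$. At $p=s-q$ it equals

$$(2-\rho)p-(1-\rho)s-\gamma_1p^2\le\frac{(2-\rho)^2}{4\gamma_1}-(1-\rho)s=0 .$$

Thus $\Delta_{\gamma_1}\le0$ and $0<\gamma^*\le K_0/s<1$. Taking $\rho=\pi_\ell$ gives the inequality in (6).

*Sorting.* Let $\sigma$ maximize $\Delta_\gamma$ at $\gamma=\gamma^*$. Suppose that $\pi_i>\pi_j$ while $\sigma_i=x>y=\sigma_j$. Put

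$$f(z)=z-\gamma\sum_{k\ne i,j}\pi_k(z+\sigma_k)_+ .$$

Raising $\sigma_j$ to $x$ does not increase $\Delta_\gamma$, so $f(x)-f(y)\le(x-y)(\pi_j+\gamma\pi_i)$. Exchanging $\sigma_i$ and $\sigma_j$ then changes $\Delta_\gamma$ by

$$(\pi_i-\pi_j)\big[(x-y)(\pi_i+\pi_j)-f(x)+f(y)\big]\ge(\pi_i-\pi_j)(x-y)(1-\gamma)\pi_i>0,$$

a contradiction. After reordering ties, the maximizer is therefore some $\sigma^{a,b}$. There are three cases:

- If $a=0$, its value is plainly nonpositive.
- If $a=b=1$, its value does not depend on $\gamma$, and it is nonpositive at $\gamma_1$.
- Otherwise its value is nonpositive by the definition of $\gamma^*$.

Hence (13) has a solution at $\gamma^*$.

*Case (a).* For $s=2$, every candidate is realizable. For $s\ge3$, let $m=\lfloor(s+1)/4\rfloor\ge1$ and $M=s+m$. Then $4M\le5s+1$ and $M-1\le5m+1$. By (3),

$$s(1-\beta_0)\ge1+\frac{s-1}s\cdot\frac m{M-1}\ge\frac{10}9>\frac{81}{80}=K_0\ge s\gamma^* .$$

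Theorem 2 therefore realizes any solution of (13) at $\gamma^*$.

*Case (b).* Among solutions at $\gamma^*$, choose the one minimizing $\sum_{i<j}\pi_i\pi_jg_{ij}^2$. The constraints are linear, so Lagrange multipliers $u_i$ exist with

$$g_{ij}=\min\{\gamma^*,(u_i+u_j)_+\}.$$

Let $k$ minimize $u_k$, and let $J=\{j\ne k:g_{kj}\ge(1-\rho)/(2s)\}$. Row $k$ of (13) gives

$$1-\rho\le\gamma^*\sum_{j\in J}\pi_j+\frac{1-\rho}2,\qquad\text{so}\qquad\sum_{j\in J}\pi_j\ge\frac{(1-\rho)s}{2K_0}.$$

By the choice of $k$, we have $g_{ij}\ge(1-\rho)/(2s)$ whenever $j\in J$ and $i\ne j$. Consequently,

$$V_\Pi(y)\ge\frac{1-\rho}{4s}\sum_{j\in J}\pi_j\sum_i\pi_i(y_i-y_j)^2\ge\frac{(1-\rho)^2}{8K_0}V_{\rm WR}(y).$$

Condition (4) holds with $K=K_0$. Theorem 4 realizes the array once $s\ge s_0(\rho)$. ∎

## Appendix D. Proof of Proposition 8

For (i), write

$$\hat V_t=\frac1{2m_t^2(m_t-1)}\sum_{i\ne j}(\hat\mu_{it}-\hat\mu_{jt})^2 .$$

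The coefficient of a pair in $\hat V_t^{\rm SYG}$, divided by its coefficient in $\hat V_t$, is

$$1-\frac{m_t}s+\frac{m_t(s-1)}s\Big(\frac{\pi_i\pi_j}{\pi_{ij}}-1\Big).$$

Both bounds follow term by term.

For (ii), let $\bar\tau$ and $S_\tau^2$ be the sample mean and sample variance of $\tau_i$ over the $s$ sampled clusters. Given those clusters, $\hat\delta$ has mean $\bar\tau$. By Neyman's variance identity, the conditional mean of $\hat V_1+\hat V_0$ exceeds the conditional variance of $\hat\delta$ by $S_\tau^2/s$. Sampling within clusters adds the same amount to both. Hence

$$\mathbb E(\hat V_1+\hat V_0)-\operatorname{Var}(\hat\delta)=\frac{\mathbb ES_\tau^2}s-\frac{V_\Pi(\tau)}{s^2}=\frac12\sum_{i\ne j}\Big[\frac{\pi_{ij}}{s(s-1)}-\frac{n_in_j}{n^2}\Big](\tau_i-\tau_j)^2 .$$

The brackets are nonnegative by hypothesis, and by (1) row $i$ sums to $n_i^2/n^2$. The upper bound follows from $(\tau_i-\tau_j)^2\le2(\tau_i-\delta)^2+2(\tau_j-\delta)^2$. ∎
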